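# Monotone Approximations of Conjunctive Queries: Interpolation, and Optimality of Bounded Width under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conjunctive query (CQ) that is hard to evaluate can be replaced by a closest query of bounded generalized hypertreewidth. We ask whether efficient queries of some other kind can give better guarantees, and we answer this for monotone queries, in whatever language they are written.

Our main theorem needs no complexity assumption. For every finite union of CQs $p$ and every $c\ge1$, there is a greatest monotone query that is contained in $p$ and has data complexity $O(n^c)$. It is a finite union of CQs, each with this data complexity.

Under the Exponential Time Hypothesis (ETH), and for schemas of arity at most $a$, it follows that width $k=O(ac\log(2ac))$ suffices to match the guarantees of any monotone query $Q$ of data complexity $O(n^c)$. If $Q$ is contained in a CQ $q$, then the width-$k$ underapproximations of $q$ return all answers of $Q$. If $Q$ contains $q$, then every finite union of CQs that contains $Q$ also contains the (possibly infinite) width-$k$ overapproximation of $q$. The results on underapproximations persist under constraints from the guarded fragment. We also show unconditionally that the overapproximation of width $2\lfloor c\rfloor$ of a Boolean CQ $q$ is contained in every homomorphism-closed query that contains $q$ and has monotone circuits of size $O(n^c)$.

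## 1 Introduction

When a conjunctive query (CQ) is too expensive, one can evaluate in its place a cheaper query whose relation to it is known in advance. Such an approximation is *static*: it is chosen without looking at the data, and its guarantee holds on every database.

Barceló, Libkin and Romero [5] and Barceló, Romero and Zeume [6] developed this idea for the classes $\mathsf{GHW}(k)$ of CQs of generalized hypertreewidth at most $k$. They consider three ways to approximate a CQ $q$.

- *Underapproximations* are the maximal queries of $\mathsf{GHW}(k)$ contained in $q$. They always exist.
- *Overapproximations* are the minimal queries of $\mathsf{GHW}(k)$ that contain $q$. One always exists if infinite CQs are allowed, and the existential $k$-cover game evaluates it.
- *$\Delta$-approximations* are the queries of $\mathsf{GHW}(k)$ whose symmetric difference with $q$ is minimal.

Each of these is optimal by definition, but only against competitors of width $k$. A user who can spend time $O(n^c)$ has many other queries to choose from. They may use recursion, matching, Gaussian elimination or linear programming. This raises a basic question about the approach: *does the restriction to CQs of bounded width lose anything?*

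For exact evaluation over schemas of bounded arity, Grohe's theorem [16] says that it does not, unless $\mathrm{FPT}=\mathrm{W}[1]$. Approximation is harder to analyse. An approximation may behave arbitrarily on the databases that its guarantee leaves undecided, and the usual reductions can land on those databases.

We answer the question for all *monotone* queries. These are the queries that are invariant under renaming constants and never withdraw an answer when facts are added. We assume nothing about how they are defined or computed.

**Contributions.**

1. *An interpolation theorem.* Let $p$ be a finite union of CQs. A single finite union of CQs $p^{(c)}\subseteq p$, of data complexity $O(n^c)$, contains every monotone query $Q\subseteq p$ of data complexity $O(n^c)$ (Theorem 1). Hence, if a monotone query lies between two CQs, then so does a CQ that meets the same polynomial time bound. This is unconditional, and nothing is lost in the exponent.

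2. *Optimality of bounded width.* Theorem 1 turns lower bounds for exact evaluation into optimality statements for all three kinds of approximation (Theorem 2). Under ETH and for arity at most $a$, width $O(ac\log(2ac))$ matches the guarantees of every monotone query of data complexity $O(n^c)$. If cyclic self-join-free Boolean CQs cannot be evaluated in linear time, then acyclic approximations match every linear-time monotone query, for all arities.

3. *Overapproximations on each database.* Theorem 2 compares overapproximations by their guarantees. Against homomorphism-closed Boolean queries with monotone circuits of size $O(n^c)$, the cover game of width $2\lfloor c\rfloor$ is at least as accurate on every single database (Theorem 3). This is unconditional.

4. *Constraints.* The same union $p^{(c)}$ remains optimal over the models of any sentence of the guarded fragment (Theorem 4). This yields a version for ontology-mediated queries.

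**Earlier work.** The exact case $Q=p$ is well understood. Grohe [16] and Marx [17] treat CQs, and Chen [9] treats their unions. Rossman [20] derives lower bounds for homomorphism-closed classes from their minimal cores. These arguments encode a hard instance on top of a *minimal* model of the query, and Section 3.1 uses the same encoding. An approximation need not accept any minimal model of $p$. Our main step, Lemma 2, replaces minimality by a descent that stays inside the approximation. The idea of removing small cyclic configurations by passing to covers goes back to work on the guarded fragment [3, 18]. Here the covers are supplied by the mistakes of an arbitrary algorithm.

The closest work on approximation is by Asimi, Barto and Dalmau [2]. They study the problem of distinguishing databases that satisfy $q$ from those that violate a weaker CQ $q'$. They give a sufficient condition for $\mathrm W[1]$-hardness, and ask whether the problem is hard whenever no CQs of bounded treewidth lie in between. Corollary 2 establishes that boundary, under ETH, for algorithms that compute monotone queries. It covers all pairs of bounded arity but restricts the algorithm. The hardness results of [2], and those for pairs of cliques under Gap-ETH [8], cover all algorithms but restrict the pairs.

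Theorem 3 is proved by Razborov's approximation method [19]. The principle that width lower bounds give monotone circuit lower bounds is known from lifting theorems [15].

**Organization.** Section 2 fixes notation. Section 3 proves the interpolation theorem, and Section 4 applies it to bounded width. Sections 5 and 6 treat circuits and constraints. Section 7 discusses the limits of the results.

## 2 Preliminaries

### 2.1 Databases, queries, and complexity

**Databases and CQs.** We fix a finite relational schema $\sigma$. A *database* is a finite set of facts, and its *elements* are the constants occurring in them. A *pointed database* $(D,\bar a)$ also has a tuple $\bar a$ of elements. We write $(D,\bar a)\to(D',\bar b)$ if some homomorphism from $D$ to $D'$ sends $\bar a$ to $\bar b$.

We identify a CQ $q(\bar x)$ with the pointed database formed by its atoms, so that $\bar a\in q(D)$ iff $(q,\bar x)\to(D,\bar a)$. CQs contain no constants, and $\bar x$ may repeat variables. A CQ is *self-join-free* if no relation symbol occurs in it twice. A *UCQ* is a finite union of CQs. A *match* of a UCQ $p$ in $(D,\bar a)$ is a homomorphism from a specified disjunct of $p$ to $(D,\bar a)$.

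**General queries.** A *query* $Q$ assigns to each database $D$ a set $Q(D)$ of tuples of its elements, all of one fixed length, and commutes with isomorphisms. We write $Q\subseteq Q'$ if $Q(D)\subseteq Q'(D)$ for all $D$. The query $Q$ is *monotone* if $D\subseteq D'$ implies $Q(D)\subseteq Q(D')$. Our proofs need only a weaker property.

**Definition 1.** A query $Q$ is *stable* if $\iota(Q(X))\subseteq Q(Y)$ whenever $\iota:X\to Y$ and $\pi:Y\to X$ are homomorphisms and $\pi\circ\iota$ is the identity.

Such an $\iota$ is injective, so monotone queries are stable. They include Datalog queries with inequalities, and the local consistency, Sherali–Adams and affine relaxations of a fixed CQ. Boolean combinations of homomorphism-closed queries are also stable, since $(X,\bar a)$ and $(Y,\iota(\bar a))$ are homomorphically equivalent.

**Complexity.** Throughout, $c\ge1$ is a real number. A query $Q$ has *data complexity* $O(n^c)$ if some algorithm decides $\bar a\in Q(D)$ in that time, where $n$ is the number of facts of $D$. The algorithm and the hidden constant may depend on $Q$ in any way. We use the RAM model with logarithmic words, in which relations of fixed arity can be sorted in linear time.

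### 2.2 Width and the existential cover game

We follow [6, 10]. A *tree decomposition* of a CQ is a tree whose nodes carry sets of quantified variables, called bags. The quantified variables of each atom must lie in a common bag, and the bags containing any given variable must form a connected subtree. The CQ is in $\mathsf{GHW}(k)$, for $k\ge 1$, if it has a tree decomposition in which each bag is covered by at most $k$ atoms. Such CQs have data complexity $n^{O(k)}$.

We write $(q,\bar x)\to_k(D,\bar a)$ if Duplicator wins the existential $k$-cover game. A set of variables is *$k$-covered* if at most $k$ atoms together contain it. We use three known facts.

- **(G1)** If $(q,\bar x)\to_k(D,\bar a)$ and $q\subseteq u$ with $u\in\mathsf{GHW}(k)$, then $\bar a\in u(D)$ [10].
- **(G2)** If $q$ is Boolean and $q\to_k D$, there is a nonempty family $\mathcal F$ of partial homomorphisms from $q$ to $D$ with $k$-covered domains. It is closed under restriction, and each member extends within $\mathcal F$ to every $k$-covered superset of its domain [10].
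- **(G3)** Among the possibly infinite CQs of width at most $k$, every CQ $q$ has an overapproximation $q_k^\infty$. It satisfies $\bar a\in q_k^\infty(D)$ iff $(q,\bar x)\to_k(D,\bar a)$, and it agrees with the finite overapproximation when that exists [6].

## 3 The Best Monotone Underapproximation

Let $p$ be a UCQ whose disjuncts have at most $m$ atoms and at most $v$ variables. Put $N(p)=m+2^v$. Define $p^{(c)}$ as the union of all CQs over $\sigma$ that are contained in $p$, have at most $N(p)$ atoms, and have data complexity $O(n^c)$. Up to renaming there are finitely many such CQs. So $p^{(c)}$ is a UCQ, it is contained in $p$, and it has data complexity $O(n^c)$.

**Theorem 1.** *Let $p$ be a UCQ. Every stable query $Q\subseteq p$ of data complexity $O(n^c)$ satisfies*
$$Q\;\subseteq\;p^{(c)}\;\subseteq\;p.$$
*In particular, $p^{(c)}$ is the greatest monotone query of data complexity $O(n^c)$ contained in $p$.*

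**Corollary 1.** *Let $q$ be a CQ and $p$ a UCQ. If some stable query of data complexity $O(n^c)$ lies between $q$ and $p$, then some CQ of data complexity $O(n^c)$ does.*

*Proof.* Theorem 1 gives $q\subseteq p^{(c)}$. Evaluating both sides on the canonical database of $q$ shows that $q$ is contained in one disjunct of $p^{(c)}$. ∎

The statements and proofs of this section remain valid if data complexity is read throughout, including in the definition of $p^{(c)}$, as the time needed to *list* all answers.

### 3.1 Encoding joins in a database

A *pattern* is a triple $H=(V,E,F)$. Here $V$ is a finite set, $F\subseteq V$, and $E$ is a family of subsets of $V$, called *edges*, that contains all singletons and is closed under subsets.

An *instance* of $H$ is a finite set $I$ of assignments, each mapping some edge to constants, such that $I$ is closed under restriction. A *solution* is an assignment $s$ on $V$ with $s|_e\in I$ for all $e\in E$. An *answer* is the restriction of a solution to $F$. The problem $\mathrm{Join}(H)$ is to test whether a given assignment on $F$ is an answer of a given instance. In the listing reading, it is to list the answers.

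An *$H$-labelling* of $(X,\bar a)$ is a partial map $\lambda$ from the elements of $X$ to $V$ such that:

1. all entries of $\bar a$ are labelled, and their labels form the set $F$;
2. for each fact $\alpha\in X$, the set $\lambda(\alpha)$ of labels of its elements is an edge.

For an assignment $t$, put $x^t=(x,t(\lambda(x)))$ if $x$ is labelled, and $x^t=x$ otherwise. The pairs are treated as new constants. We extend this notation to tuples and facts, and define
$$X\otimes_\lambda I=\{\alpha^t \mid \alpha\in X,\ t\in I,\ \operatorname{dom}(t)=\lambda(\alpha)\}.$$
The *projection* $\pi:x^t\mapsto x$ is a homomorphism from $X\otimes_\lambda I$ to $X$. For fixed $X$ and $\lambda$, the database $X\otimes_\lambda I$ can be built in time linear in the size of $I$.

**Lemma 1.** *Let $Q$ be stable, let $\bar a\in Q(X)$, and let $\lambda$ be an $H$-labelling of $(X,\bar a)$. If $t$ is an answer of $I$, then $\bar a^t\in Q(X\otimes_\lambda I)$.*

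*Proof.* Let $s$ be a solution extending $t$. Then $\iota(x)=x^s$ is a homomorphism from $X$ to $X\otimes_\lambda I$. The map $\pi\circ\iota$ is the identity, and $\iota(\bar a)=\bar a^t$. ∎

When the converse also holds, $Q$ solves $\mathrm{Join}(H)$. We give this situation a name.

**Definition 2.** A class $\mathcal K$ of pointed databases is *exact on $H$* if there are $(X,\bar a)\in\mathcal K$ and an $H$-labelling $\lambda$ of it such that, for all instances $I$ and all assignments $t$ on $F$,
$$(X\otimes_\lambda I,\bar a^t)\in\mathcal K\quad\Longrightarrow\quad t\text{ is an answer of }I.$$

### 3.2 A descent on matches

A match $h$ of $p$ in $(X,\bar b)$ determines a pattern $H_h=(V_h,E_h,F_h)$. The set $V_h$ is the image of $h$, and $F_h$ is the set of entries of $\bar b$. The edges are the subsets of $V_h$ that are contained in a single fact of $X$. That fact need not be the image of an atom of $p$.

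If $\mathcal K$ is not exact on $H_h$, we can use an instance on which it errs to break up the image of $h$ without leaving $\mathcal K$. This may create many new matches.

**Example 1.** Let $p$ be the Boolean CQ for a directed cycle of length six, and let $X$ be a directed triangle. A match winds twice around $X$, and its pattern is a triangle. Label each element by itself, and let $I$ be an instance without solutions. Then $X\otimes_\lambda I$ has no triangle, but it may have many cycles of length six. The new matches are, however, injective.

In general, we measure progress by the coincidences that a match forces.

**Lemma 2.** *Let $p$ be a UCQ that has a match in every member of $\mathcal K$, and let $(D,\bar a)\in\mathcal K$. Then there are $(X,\bar b)\in\mathcal K$ with $(X,\bar b)\to(D,\bar a)$ and a match $h$ of $p$ in $(X,\bar b)$ such that $\mathcal K$ is exact on $H_h$.*

*Proof.* For a match $g$, let $\mathrm{eq}(g)$ be the set of pairs of variables that $g$ identifies. Let $\mathrm{co}(g)$ be the family of sets $U$ of variables such that $g(U)$ is contained in a single fact. The *rank* of $g$ is $|\mathrm{eq}(g)|+|\mathrm{co}(g)|$. For every homomorphism $f$ of pointed databases,
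$$\mathrm{eq}(g)\subseteq\mathrm{eq}(f\circ g)\qquad\text{and}\qquad\mathrm{co}(g)\subseteq\mathrm{co}(f\circ g).\tag{1}$$
The rank of a member of $\mathcal K$ is the largest rank of a match in it.

Among the members of $\mathcal K$ that map to $(D,\bar a)$, choose $(X,\bar b)$ of least rank. Let $h_1,\dots,h_r$ be all the matches of $p$ in $(X,\bar b)$, and write $H_i=(V_i,E_i,F)$ for their patterns. Suppose that $\mathcal K$ is exact on none of them. We construct a member of smaller rank.

*Construction.* We define $(X_i,\bar b_i)\in\mathcal K$ and homomorphisms $f_i:(X_i,\bar b_i)\to(X,\bar b)$ for $0\le i\le r$. Start with $(X,\bar b)$ and the identity.

At step $i\geq 1$, let $\lambda_i$ be the restriction of $f_{i-1}$ to $f_{i-1}^{-1}(V_i)$. This is an $H_i$-labelling of $(X_{i-1},\bar b_{i-1})$, because $f_{i-1}$ sends facts to facts and $\bar b_{i-1}$ to $\bar b$. Since $\mathcal K$ is not exact on $H_i$, there are an instance $I_i$ and an assignment $t_i$ on $F$, which is not an answer of $I_i$, such that
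$$(X_i,\bar b_i):=\big(X_{i-1}\otimes_{\lambda_i}I_i,\ \bar b_{i-1}^{\,t_i}\big)\in\mathcal K.$$
Let $f_i$ be the projection to $X_{i-1}$ followed by $f_{i-1}$.

*The rank drops.* Let $g$ be a match in $(X_r,\bar b_r)$. Then $f_r\circ g=h_i$ for some $i$. We claim that $g$ has smaller rank than $h_i$.

Suppose not. Let $g'$ be $g$ followed by the projections from $X_r$ down to $X_i$, so that $f_i\circ g'=h_i$. By (1), the sets associated with $g'$ lie between those of $g$ and those of $h_i$. Therefore
$$\mathrm{eq}(g')=\mathrm{eq}(h_i)\qquad\text{and}\qquad\mathrm{co}(g')=\mathrm{co}(h_i).\tag{2}$$

For $z\in V_i$, choose a variable $y$ with $h_i(y)=z$. By the first equality in (2), $g'(y)$ does not depend on the choice. Its projection $x$ to $X_{i-1}$ satisfies $f_{i-1}(x)=z$, so $x$ has label $z$. Hence $g'(y)=(x,s(z))$ for a well-defined constant $s(z)$. Since $g'$ sends the free variables to $\bar b_{i-1}^{\,t_i}$, the assignment $s$ extends $t_i$.

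Now let $e\in E_i$ and $U=h_i^{-1}(e)$. Then $U\in\mathrm{co}(h_i)$. By the second equality in (2), $g'(U)$ is contained in a fact $\alpha^t$ of $X_i$, where $t\in I_i$. So for each $z\in e$, this fact contains an element $(x,s(z))$ with $\lambda_i(x)=z$. It follows that $e\subseteq\operatorname{dom}(t)$ and $s|_e=t|_e$. As $I_i$ is closed under restriction, $s|_e\in I_i$.

Thus $s$ is a solution of $I_i$ extending $t_i$, contrary to the choice of $t_i$. This proves the claim.

Consequently $(X_r,\bar b_r)$ has smaller rank than $(X,\bar b)$. It belongs to $\mathcal K$ and maps to $(D,\bar a)$, which is a contradiction. ∎

**Proposition 1.** *Let $Q$ be a stable query of data complexity $O(n^c)$ contained in a UCQ $p$, and let $\bar a\in Q(D)$. Then $p$ has a match $h$ in some $(X,\bar b)\to(D,\bar a)$ such that $\mathrm{Join}(H_h)$ can be solved in time $O(n^c)$.*

*Proof.* Apply Lemma 2 to $\mathcal K=\{(Y,\bar d)\mid\bar d\in Q(Y)\}$, obtaining $h$. Let $(Y,\bar d)$ and $\lambda$ witness that $\mathcal K$ is exact on $H_h$. Together with Lemma 1, this gives
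$$t\text{ is an answer of }I\quad\Longleftrightarrow\quad\bar d^{\,t}\in Q(Y\otimes_\lambda I).$$
The database $Y$ may be enormous, but it does not depend on $I$. So we can build $Y\otimes_\lambda I$ in linear time and run the algorithm for $Q$. In the listing reading, we keep the output tuples of the form $\bar d^{\,t}$. ∎

### 3.3 From matches to CQs

Let $h$ be a match of $p$ in $(X,\bar b)$. We define a CQ $u_h(\bar b)$, regarding the elements of $V_h$ as variables. It has two kinds of atoms:

- the images under $h$ of the atoms of the matched disjunct;
- for each nonempty $e\in E_h$, one atom obtained by choosing a fact of $X$ that contains $e$ and replacing its elements outside $e$ by fresh variables.

**Lemma 3.** *The CQ $u_h$ is contained in $p$, has at most $N(p)$ atoms, and satisfies $(u_h,\bar b)\to(X,\bar b)$. If $\mathrm{Join}(H_h)$ can be solved in time $O(n^c)$, then $u_h$ has data complexity $O(n^c)$.*

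*Proof.* The map $h$ witnesses $u_h\subseteq p$, and the size bound is immediate. Sending each fresh variable to the element it replaced gives the homomorphism to $X$.

For an atom $\gamma$ of $u_h$, let $e_\gamma$ be the set of its variables in $V_h$. This set is an edge, and the other variables of $\gamma$ occur in no other atom. Given a database $D$, let $R_\gamma$ be the set of assignments on $e_\gamma$ that extend to a homomorphism from $\gamma$ to $D$. Let $I$ consist of the assignments $t$, defined on an edge $e$, such that $t|_{e_\gamma}\in R_\gamma$ whenever $e_\gamma\subseteq e$.

The set $I$ is closed under restriction. Every nonempty edge equals some $e_\gamma$, so $I$ has linear size and can be computed in linear time. Its solutions are the restrictions to $V_h$ of the homomorphisms from $u_h$ to $D$. Hence $u_h(D)=\{t(\bar b)\mid t\text{ is an answer of }I\}$. ∎

*Proof of Theorem 1.* Let $\bar a\in Q(D)$, and take $h$ from Proposition 1. By Lemma 3, $u_h$ is a disjunct of $p^{(c)}$, and $(u_h,\bar b)\to(X,\bar b)\to(D,\bar a)$. Hence $\bar a\in p^{(c)}(D)$. ∎

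**Example 2.** Let $\sigma$ have one binary symbol $R$, and let $p$ ask for a directed triangle. Assume that triangles in tripartite graphs cannot be detected in linear time. For $c=1$, the match in Proposition 1 then cannot be injective, so its image contains a loop. Thus $p^{(1)}$ is equivalent to $\exists x\,R(x,x)$. A linear-time monotone query that accepts only graphs satisfying $p$ cannot accept even one loop-free graph.

## 4 Optimality of Bounded Width

### 4.1 The three kinds of approximation

Consider the following lower bound for *exact* evaluation.

> $\mathsf{LB}(a,c,k)$: every self-join-free Boolean CQ with atoms of arity at most $a$ and data complexity $O(n^c)$ belongs to $\mathsf{GHW}(k)$.

**Theorem 2.** *Assume $\mathsf{LB}(a,c,k)$, and let $\sigma$ have arity at most $a$. Let $q$ be a CQ and $Q$ a stable query of data complexity $O(n^c)$.*

*(a) If $Q\subseteq q$, then $Q$ is contained in the union of the $\mathsf{GHW}(k)$-underapproximations of $q$.*

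*(b) If $q\subseteq Q\subseteq p$ for a UCQ $p$, then $q\subseteq u\subseteq p$ for some $u\in\mathsf{GHW}(k)$. In particular, $q_k^\infty\subseteq p$.*

*(c) Let $q'$ be a CQ, and write $\Delta$ for symmetric difference. If $\Delta(q(D),Q(D))\subseteq\Delta(q(D),q'(D))$ for all $D$, then the same holds with some $u\in\mathsf{GHW}(k)$ in place of $Q$.*

For a match $h$, let $w_h$ be the self-join-free Boolean CQ with one atom for each nonempty edge of $H_h$ that is disjoint from $F_h$. The variables of the atom are the members of the edge. If there is no such edge, we regard $w_h$ as a member of $\mathsf{GHW}(1)$ with a single empty bag.

**Lemma 4.** *If $\mathrm{Join}(H_h)$ can be solved in time $O(n^c)$, then $w_h$ has data complexity $O(n^c)$. If $w_h\in\mathsf{GHW}(k)$, then $u_h\in\mathsf{GHW}(k)$.*

*Proof.* Given a database for $w_h$, put an assignment on an edge $e$ into $I$ if it is $0$ on $e\cap F_h$ and satisfies all atoms of $w_h$ whose variables lie in $e$. This takes linear time. The database satisfies $w_h$ iff the zero assignment on $F_h$ is an answer of $I$.

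For the second claim, take a decomposition of $w_h$ of width at most $k$. Every edge is contained in an atom of $u_h$, so each bag is covered by at most $k$ atoms of $u_h$. For each atom $\gamma$ of $u_h$, attach a leaf holding its quantified variables to a bag that contains $e_\gamma\setminus F_h$. The result is a decomposition of $u_h$ of width at most $k$. ∎

*Proof of Theorem 2.* The atoms of $w_h$ have arity at most $a$. So Proposition 1, Lemmas 3 and 4, and $\mathsf{LB}(a,c,k)$ give the following for every UCQ $p\supseteq Q$:

$(\ast)$ If $\bar a\in Q(D)$, then $\bar a\in u(D)$ for some $u\in\mathsf{GHW}(k)$ that is contained in $p$ and has at most $N(p)$ atoms.

(a) Let $\mathcal S$ be the set of CQs in $\mathsf{GHW}(k)$ that are contained in $q$ and have at most $N(q)$ atoms. It is finite up to renaming. By $(\ast)$, $Q$ is contained in the union of its maximal members.

These members are underapproximations, because every $q''\in\mathsf{GHW}(k)$ contained in $q$ is contained in a member of $\mathcal S$. Indeed, let $h$ be a match of $q$ in $q''$. Intersecting the bags of $q''$ with $V_h$ shows that $w_h\in\mathsf{GHW}(k)$. Hence $u_h\in\mathcal S$, and $q''\subseteq u_h$.

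(b) Apply $(\ast)$ to the canonical database of $q$ to obtain $u$. By (G1) and (G3), $q_k^\infty\subseteq u$.

(c) The condition on $Q$ is equivalent to $q\cap q'\subseteq Q\subseteq q\cup q'$. The intersection of two CQs is a CQ, so (b) applies. ∎

The hypothesis of Theorem 2 is also necessary. Suppose that (b) holds over all schemas of arity at most $a$. Let $q$ be a self-join-free Boolean CQ over such a schema, with data complexity $O(n^c)$. Taking $Q=p=q$ gives an equivalent $u\in\mathsf{GHW}(k)$. The homomorphisms $q\to u\to q$ compose to the identity. Restricting the bags of $u$ to the image of $q$, and mapping the covering atoms to $q$, shows that $q\in\mathsf{GHW}(k)$.

### 4.2 Bounds on the width

ETH states that, for some $\delta>0$, 3SAT on $n$ variables cannot be solved in time $2^{\delta n}$ times a polynomial. We use Marx's lower bound [17] in the form of [11, Theorem 2.7]. Under ETH there is a constant $\eta>0$ with the following property. For every fixed graph $G$ of treewidth $t\ge2$, binary constraint satisfaction instances with primal graph $G$ and domain size $d$ cannot be decided in time $O(d^{\eta t/\log t})$.

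**Proposition 2.** *Under ETH, $\mathsf{LB}(a,c,k)$ holds for some $k=O(ac\log(2ac))$.*

*Proof.* Let $w$ be a self-join-free Boolean CQ of arity at most $a$ and data complexity $O(n^c)$. Let its Gaifman graph $G$ have treewidth $t$. Then $w\in\mathsf{GHW}(t+1)$, and we may assume $t\ge2$.

Take a binary instance with primal graph $G$ and domain size $d$. Interpret each atom of $w$ by the assignments that satisfy all constraints among its variables. The resulting database is built in time $O(d^a)$, and it satisfies $w$ iff the instance is satisfiable. So the instance can be decided in time $O(d^{ac})$. Hence $\eta t/\log t<ac$, which gives the bound. ∎

Approximations of width $k$ are themselves monotone queries of data complexity $n^{O(k)}$. Under ETH and for fixed arity, they are therefore optimal in the sense of Theorem 2, up to a logarithmic factor in the exponent. We also obtain a version of Grohe's theorem for approximations.

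**Corollary 2.** *Assume ETH. Let $\Gamma$ be any set of pairs of CQs $(q,q')$ with $q\subseteq q'$, over schemas of bounded arity. The following are equivalent.*

1. *There is a $c$ such that, for each pair in $\Gamma$, some monotone query of data complexity $O(n^c)$ lies between $q$ and $q'$.*
2. *There is a $k$ such that, for each pair in $\Gamma$, some CQ in $\mathsf{GHW}(k)$ lies between $q$ and $q'$.*

*Proof.* Theorem 2(b) and Proposition 2 show that (1) implies (2). For the converse, use the CQ in $\mathsf{GHW}(k)$ itself. ∎

**The acyclic case.** A standard hypothesis in fine-grained complexity is that no cyclic self-join-free Boolean CQ can be evaluated in linear time; see [7]. This is $\mathsf{LB}(a,1,1)$ for all $a$. Under it, Theorem 2 holds with $c=k=1$ over every schema. Acyclic CQs have linear data complexity. So the union of the acyclic underapproximations of $q$ is then exactly the greatest linear-time monotone query contained in $q$.

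## 5 Overapproximations and Monotone Circuits

Theorem 2(b) does not say that $q_k^\infty\subseteq Q$, and this containment can fail. Consider the query that equals $q$ on databases with at most $m$ facts and returns all tuples on larger ones. It is monotone, contains $q$, and has linear data complexity. For large $m$ it is exact on any given database.

The containment does hold for a narrower class of competitors. A Boolean query has *monotone circuits of size $O(n^c)$* if, for each $n$, a circuit of that size computes it on the databases with constants in $[n]=\{1,\dots,n\}$. The circuit has one input for each possible fact, and uses binary AND and OR gates and the constants $0$ and $1$.

**Theorem 3.** *Let $Q$ be a homomorphism-closed Boolean query with monotone circuits of size $O(n^c)$, and let $k=2\lfloor c\rfloor$. For every Boolean CQ $q\subseteq Q$, we have $q_k^\infty\subseteq Q$.*

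The proof follows Razborov's method [19]. Duplicator's strategy determines the value of a term on negative inputs.

*Proof.* Suppose that $q\to_k D$ but $D$ does not satisfy $Q$. Take $\mathcal F$ from (G2). Let $W$ be the set of variables of $q$, and put $w=|W|$ and $\ell=\lfloor c\rfloor$. Let $\delta=d^{-w}$, where $d$ is the number of elements of $D$. For large $n$, take a circuit for $Q$ over the constants $W\times[n]$. It has $S=O(n^c)$ gates.

*Test inputs.* For $\xi:W\to[n]$, let $P_\xi$ be the copy of $q$ under $x\mapsto(x,\xi(x))$. The circuit accepts $P_\xi$. For a map $\gamma$ from $W\times[n]$ to the elements of $D$, let $N_\gamma$ consist of all facts that $\gamma$ sends to facts of $D$. The circuit rejects $N_\gamma$, since $N_\gamma\to D$. Replace by $0$ every input that belongs to no $P_\xi$. By monotonicity, both properties persist. We choose $\xi$ and $\gamma$ uniformly at random.

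*Terms.* A *term* is a partial map $\tau$ from $W$ to $[n]$ with $k$-covered domain, viewed as a subset of $W\times[n]$. It *holds for $\xi$* if $\tau\subseteq\xi$. It *holds for $\gamma$* if the map $x\mapsto\gamma(x,\tau(x))$ belongs to $\mathcal F$. It is *small* if its domain is $\ell$-covered. A term that is not small has at least $\ell+1$ members.

A *sunflower* is a family of sets whose pairwise intersections all equal one set, its *kernel*. Put $r=\lceil(\ell+1)\delta^{-1}\ln n\rceil+1$. By the sunflower lemma [12], a family of terms with no sunflower of size $r$ has at most $M=(w+1)!\,r^w$ members. Note that $M$ is polylogarithmic in $n$.

We assign to each gate $g$ a set $T_g$ of at most $M$ small terms. An input fact receives the single term formed by its elements. The constants $0$ and $1$ receive $\emptyset$ and $\{\emptyset\}$. For other gates we proceed in three steps.

1. At an OR gate, take the union of the two incoming sets. At an AND gate, take all unions of one term from each set that are partial maps. Their domains are $2\ell$-covered, so they are terms.
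2. While there is a sunflower of size $r$, replace it by its kernel. This happens at most $3M^2$ times.
3. Discard the terms that are not small.

*Positive inputs.* The probability that some discarded term holds for $\xi$ is at most $SMn^{-\ell-1}=o(1)$. Fix a $\xi$ for which none does. By induction, whenever a gate $g$ is true on $P_\xi$, some term of $T_g$ holds for $\xi$. So the set at the output gate contains a term $\tau_0$.

*Negative inputs.* Call $\gamma$ *bad* if, at some replacement, the kernel holds for $\gamma$ but no member of the sunflower does. Fix one replacement, and fix values of $\gamma$ on the kernel for which the kernel holds. By the extension property of $\mathcal F$, each member then holds with probability at least $\delta$. These events are independent, since the members are disjoint outside the kernel. Hence $\gamma$ is bad with probability at most
$$3SM^2(1-\delta)^r\le3SM^2n^{-\ell-1}=o(1).$$

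Suppose that $\gamma$ is not bad. By induction, whenever a term of $T_g$ holds for $\gamma$, the gate $g$ is true on $N_\gamma$. At inputs this is because $\mathcal F$ consists of partial homomorphisms. At AND gates it is because $\mathcal F$ is closed under restriction.

The term $\tau_0$ holds for $\gamma$ with probability at least $\delta$. For large $n$, it therefore holds for some $\gamma$ that is not bad. The circuit then accepts $N_\gamma$, a contradiction. The theorem follows from (G3). ∎

## 6 Approximations under Constraints

If all databases of interest satisfy a constraint $\Sigma$, an approximation only has to be sound on the models of $\Sigma$. This can make a cyclic query equivalent to an acyclic one [6]. We show that constraints from the guarded fragment yield no answers beyond those of $p^{(c)}$.

Let $\Sigma$ be a constant-free sentence of the guarded fragment over $\sigma$, evaluated over the elements of a database. This covers finite sets of inclusion dependencies, and of guarded tuple-generating dependencies with one atom in the head. We use only the fact that such sentences are invariant under guarded bisimulation [1].

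**Theorem 4.** *Let $p$ be a UCQ. Suppose that, over the databases satisfying $\Sigma$, the query $Q$ is stable, is contained in $p$, and has data complexity $O(n^c)$. Then $Q(D)\subseteq p^{(c)}(D)$ for every $D\models\Sigma$.*

*If also $\sigma$ has arity at most $a$ and $\mathsf{LB}(a,c,k)$ holds, then every tuple in $Q(D)$ is returned on $D$ by a CQ in $\mathsf{GHW}(k)$ that is contained in $p$.*

Call an instance $I$ *consistent* if it is nonempty and each of its assignments extends, within $I$, to every edge containing its domain.

**Lemma 5.** *If $X\models\Sigma$ and $I$ is consistent, then $X\otimes_\lambda I\models\Sigma$.*

*Proof.* Let $\alpha^t$ be a fact of $X\otimes_\lambda I$ and $\beta$ a fact of $X$. Restrict $t$ to $\lambda(\alpha)\cap\lambda(\beta)$, and extend the result to some $t'\in I$ with domain $\lambda(\beta)$. Then $\beta^{t'}$ is a fact of $X\otimes_\lambda I$, and $x^{t'}=x^t$ for all $x$ common to $\alpha$ and $\beta$.

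Consider the restrictions of the projection $\pi$ to the elements of single facts $\alpha^t$. Each is injective and preserves facts. Each also reflects facts, by the previous paragraph applied to those $\beta$ whose elements all occur in $\alpha$. So these maps are partial isomorphisms. They satisfy the forth condition because they are restrictions of one homomorphism. They satisfy the back condition by the previous paragraph. Thus they form a guarded bisimulation. ∎

*Proof of Theorem 4.* Let $D\models\Sigma$ and $\bar a\in Q(D)$. Apply Lemma 2 to
$$\mathcal K=\{(Y,\bar d)\mid Y\models\Sigma\text{ and }\bar d\in Q(Y)\}.$$
Let $h$ be the resulting match, and let $(Y,\bar d)$ and $\lambda$ witness exactness on $H_h$. By Lemmas 3 and 4, it suffices to solve $\mathrm{Join}(H_h)$ in time $O(n^c)$.

Given $I$, repeatedly delete any assignment that lacks an extension to some larger edge or has lost one of its restrictions. This takes linear time if we keep, for each assignment and each larger edge, a count of its extensions. The remaining instance $I'$ has the same solutions as $I$. If it is empty, there are no answers.

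Otherwise $I'$ is consistent, and $Y\otimes_\lambda I'\models\Sigma$ by Lemma 5. The proof of Lemma 1 therefore applies. Together with exactness, it shows that $t$ is an answer iff $\bar d^{\,t}\in Q(Y\otimes_\lambda I')$. ∎

**Ontology-mediated queries.** Let $\sigma_0\subseteq\sigma$. For a database $D$ over $\sigma_0$, let $\mathrm{cert}_\Sigma(p)(D)$ be the set of tuples over $D$ that belong to $p(M)$ for every finite model $M\supseteq D$ of $\Sigma$.

**Corollary 3.** *If a stable query $Q$ over $\sigma_0$ has data complexity $O(n^c)$ and $Q\subseteq\mathrm{cert}_\Sigma(p)$, then $Q\subseteq\mathrm{cert}_\Sigma(p^{(c)})$.*

*Proof.* Add a marked copy $R^\circ$ of each $R\in\sigma_0$. Let $\Sigma^\circ$ extend $\Sigma$ by the sentences $\forall\bar x\,(R^\circ(\bar x)\to R(\bar x))$. Let $Q^\circ$ evaluate $Q$ on the marked facts. This query is stable, has data complexity $O(n^c)$, and is contained in $p$ over the models of $\Sigma^\circ$.

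Let $\bar a\in Q(D)$, and let $M\supseteq D$ satisfy $\Sigma$. Add marked copies of the facts of $D$ to $M$, and apply the proof of Theorem 4 to $Q^\circ$ and $\Sigma^\circ$. Every marked fact in a model of $\Sigma^\circ$ has an unmarked twin, so $u_h$ can be built from unmarked facts. Then $u_h$ is a disjunct of $p^{(c)}$, and $\bar a\in u_h(M)$. ∎

In particular, if $\mathrm{cert}_\Sigma(p)$ itself has data complexity $O(n^c)$, then it equals $\mathrm{cert}_\Sigma(p^{(c)})$. For exact evaluation under guarded tuple-generating dependencies, characterizations of fixed-parameter tractability in this spirit appear in [4, 14].

## 7 Final Remarks

Both restrictions in our results matter. The query that equals $p$ on databases with at most $m$ facts, and is empty on all others, has linear data complexity for every $m$. So Theorem 1 fails without stability whenever $p$ itself does not have data complexity $O(n^c)$. We make no claim about algorithms that do not compute stable queries, such as those whose output depends on the names of the constants.

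The upper bound $p$ must also be a finite union for the width bounds to hold. Unsolvability of systems of ternary linear equations over $\mathbb F_2$ is decidable in polynomial time, and it is an infinite union of CQs. Yet for each $k$ there is an unsolvable system into which no unsolvable system of width at most $k$ maps [13].

Theorem 1 does not give an algorithm that computes $p^{(c)}$, since this union depends on the true complexity of finitely many joins. The databases built in Lemma 2 can be very large, so the results concern guarantees over all databases and say nothing about typical data. We leave open whether a similar interpolation theorem holds under functional dependencies, which our encoding does not preserve, or for running times that depend on the size of the output.

## References

1. H. Andréka, J. van Benthem, I. Németi. Modal languages and bounded fragments of predicate logic. *J. Philos. Logic* 27, 1998.
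2. K. Asimi, L. Barto, V. Dalmau. The complexity of promise constraint satisfaction problem seen from the other side. arXiv:2402.06821, 2024.
3. V. Bárány, G. Gottlob, M. Otto. Querying the guarded fragment. *Log. Methods Comput. Sci.* 10(2), 2014.
4. P. Barceló, V. Dalmau, C. Feier, C. Lutz, A. Pieris. The limits of efficiency for open- and closed-world query evaluation under guarded TGDs. *PODS*, 2020.
5. P. Barceló, L. Libkin, M. Romero. Efficient approximations of conjunctive queries. *SIAM J. Comput.* 43(3), 2014.
6. P. Barceló, M. Romero, T. Zeume. A more general theory of static approximations for conjunctive queries. arXiv:1904.00934, 2019.
7. J. Brault-Baron. *De la pertinence de l'énumération: complexité en logiques propositionnelle et du premier ordre.* PhD thesis, Université de Caen, 2013.
8. P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai, L. Trevisan. From Gap-ETH to FPT-inapproximability: clique, dominating set, and more. *FOCS*, 2017.
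9. H. Chen. On the complexity of existential positive queries. *ACM Trans. Comput. Log.* 15(1), 2014.
10. H. Chen, V. Dalmau. Beyond hypertree width: decomposition methods without decompositions. *CP*, 2005.
11. V. Cohen-Addad, É. Colin de Verdière, D. Marx, A. de Mesmay. Almost tight lower bounds for hard cutting problems in embedded graphs. *J. ACM* 68(4), 2021. Numbering as in arXiv:1903.08603.
12. P. Erdős, R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.* 35, 1960.
13. T. Feder, M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. *SIAM J. Comput.* 28(1), 1998.
14. C. Feier. Characterising fixed parameter tractability for query evaluation over guarded TGDs. *ICDT*, 2022.
15. A. Garg, M. Göös, P. Kamath, D. Sokolov. Monotone circuit lower bounds from resolution. *STOC*, 2018.
16. M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM* 54(1), 2007.
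17. D. Marx. Can you beat treewidth? *Theory of Computing* 6, 2010.
18. M. Otto. Highly acyclic groups, hypergraph covers, and the guarded fragment. *J. ACM* 59(1), 2012.
19. A. A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Dokl. Akad. Nauk SSSR* 281, 1985.
20. B. Rossman. An improved homomorphism preservation theorem from lower bounds in circuit complexity. *ITCS*, 2017.
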